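# The Largest Eigenvalue of a Sample Correlation Matrix Without Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_n$ be the Pearson sample correlation matrix of an $n\times p$ data matrix whose entries are i.i.d. copies of a non-degenerate real or complex random variable $\xi$, and let $p/n\to y\in(0,\infty)$. With no further assumption on $\xi$, we show that the largest eigenvalue of $R_n$ is almost surely asymptotic to an explicit function of the row norms and the large entries of the standardized data matrix. When this eigenvalue diverges, we find its exact deterministic rate. For regularly varying tails of index less than two, the rate is $\log n/\log\log n$. We also compute its almost sure upper limit for every $\xi$. In particular, it converges almost surely to $(1+\sqrt y)^2$ if and only if $\sum_n\{nP(|\xi|^2>n)\}^{\lfloor\sqrt y\rfloor+2}<\infty$.

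*AMS subject classification.* 60B20, 60F15, 62H20.

*Keywords and phrases.* Sample correlation matrix, largest eigenvalue, infinite variance, self-normalization, non-backtracking matrix.

## 1 Introduction

Suppose one wants to test whether $p$ variables with unknown locations and scales are independent, from a sample whose size $n$ is comparable to $p$. Principal component analysis suggests the largest eigenvalue $\lambda_{\max}(n)$ of the sample correlation matrix. This statistic is defined whether or not the population has moments, so one would like to know its size under the null hypothesis for every population.

Assume that the data are i.i.d. copies of $\xi$ and that $p/n\to y\in(0,\infty)$. Jiang (2004) proved that $\lambda_{\max}(n)\to(1+\sqrt y)^2$ almost surely if $E|\xi|^4<\infty$. Heiny and Mikosch (2018) obtained this limit for the uncentered matrix and symmetric $\xi$, under a condition on self-normalized moments. For infinite variance, limits of the empirical spectral distribution were found by Bai and Zhou (2008) in the domain of attraction of the normal law, and by Heiny and Yao (2022) for regularly varying tails.

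The closest earlier work is Li, Lin, Liu, Xie and Zhao (2026), which treats real $\xi$ with finite variance. Put $\alpha_k=2+2/k$ and $k_*=\lfloor\sqrt y\rfloor+2$. They prove that, in probability, $\lambda_{\max}(n)$ tends to

- $(1+\sqrt y)^2$, if $t^{\alpha_{k_*}}P(|\xi|>t)\to0$;
- $k\{1+y/(k-1)\}$, if $k\ge k_*$, $t^{\alpha_k}P(|\xi|>t)\to\infty$ and $t^{\alpha_{k+1}}P(|\xi|>t)\to0$;
- $\infty$, if $t^{\alpha_k}P(|\xi|>t)\to\infty$ for all $k\ge k_*$.

They also obtain Poisson limits at critical tails and results on the smallest eigenvalue. The outlier levels above, and their explanation by $k$ large entries falling in one observation, are due to them. Their theorems do not give the rate of divergence or the almost sure behavior of $\lambda_{\max}(n)$. They also do not cover infinite variance, or tails that oscillate between these regimes. We treat all of these cases here.

Let $\{\xi,x_{ij};\,i,j\ge1\}$ be i.i.d. non-degenerate real or complex random variables. Throughout the paper,
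$$p=p_n,\qquad p/n\to y\in(0,\infty).$$
Let $x_j=(x_{1j},\dots,x_{nj})^T$ have average $\bar x_j$, and let $\mathbf 1=(1,\dots,1)^T$. Set
$$Y_j=\frac{x_j-\bar x_j\mathbf 1}{\|x_j-\bar x_j\mathbf 1\|},\qquad Y=(Y_1,\dots,Y_p),\qquad R_n=Y^*Y .$$
If $x_j$ is constant, let $Y_j$ be an independent uniform unit vector orthogonal to $\mathbf 1$. Almost surely this convention is needed for only finitely many $n$. Write $\lambda_{\max}(n)$ for the largest eigenvalue of $R_n$, and put $w_{ij}=|Y_{ij}|^2$.

We split the entries at the level $\tau=\tau_n=(\log n)^{-1/4}$:
$$S_{ij}=Y_{ij}I\{w_{ij}>\tau\},\qquad \delta_i=\sum_{j=1}^p w_{ij}I\{w_{ij}\le\tau\}.$$
Each column $S_j$ of $S$ has at most $1/\tau$ non-zero entries. For $s\ge\sqrt y$ define
$$M_n(s)=\frac1{s+y}\Big(\operatorname{diag}(\delta_1,\dots,\delta_n)+\sum_{j=1}^p\frac{s}{s+\|S_j\|^2}S_jS_j^*\Big).\tag{1.1}$$
Since $\|S_j\|\le1$, this sparse matrix decreases to zero as $s$ increases. Let
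$$\kappa_n=\min\{s\ge\sqrt y:\|M_n(s)\|\le1\},\qquad \psi(s)=(1+s)\Big(1+\frac ys\Big).\tag{1.2}$$
The function $\psi$ is increasing on $[\sqrt y,\infty)$, and $\psi(\sqrt y)=(1+\sqrt y)^2$.

**Theorem 1.1.** *For every non-degenerate $\xi$,*
$$\frac{\lambda_{\max}(n)}{\psi(\kappa_n)}\to1\quad a.s.$$

The formula combines two sources of outliers. If $\delta_i=y$ for all $i$ and $S$ consists of $k$ entries of modulus one in a single row, then $\kappa_n=\max(\sqrt y,k-1)$. This gives the levels of Li et al. (2026). If instead $S=0$, then $\kappa_n=\max(\sqrt y,\Delta_n-y)$, where
$$\Delta_n=\max_{i\le n}\sum_{j=1}^pw_{ij}.$$
So many small entries in one row can also create an outlier. This second effect is known for sparse matrices with independent entries; see Alt, Ducatez and Knowles (2021), Tikhomirov and Youssef (2021) and, for rectangular matrices, Dumitriu, Wang, Wang and Zhu (2025).

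Our second result gives a deterministic equivalent of $\lambda_{\max}(n)$ when it is large. Put $w=w_{11}$ and
$$\mu_n=\min_{t>0}\frac{\log n+pE(e^{tw}-1)}{t}.\tag{1.3}$$

**Theorem 1.2.** *For each $\epsilon>0$ there is a constant $C=C(\epsilon,y)$ such that, for every non-degenerate $\xi$, almost surely*
$$|\lambda_{\max}(n)-\mu_n|+|\Delta_n-\mu_n|\le\epsilon\mu_n+C\quad\text{for all large }n.$$
*Hence $\lambda_{\max}(n)/\mu_n\to1$ a.s. along any subsequence on which $\mu_n\to\infty$. Moreover, for every such $\xi$,*
$$\limsup_{n\to\infty}\frac{\log\log n}{\log n}\,\lambda_{\max}(n)\le1\quad a.s.$$

Third, the upper limit can take only a discrete set of values, however irregular the tail is. With $\sup\emptyset=0$, let
$$K=\sup\Big\{k\in\{1,2,\dots\}:\ \sum_{n\ge1}\{nP(|\xi|^2>n)\}^k=\infty\Big\}.$$

**Theorem 1.3.** *For every non-degenerate $\xi$, almost surely*
$$\limsup_{n\to\infty}\lambda_{\max}(n)=\begin{cases}(1+\sqrt y)^2,&K\le1+\sqrt y,\\ K\{1+y/(K-1)\},&1+\sqrt y<K<\infty,\\ \infty,&K=\infty.\end{cases}$$
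*In particular, $\lambda_{\max}(n)$ is a.s. bounded if and only if $E|\xi|^{2+\delta}<\infty$ for some $\delta>0$. It converges a.s. to $(1+\sqrt y)^2$ if and only if*
$$\sum_{n\ge1}\{nP(|\xi|^2>n)\}^{k_*}<\infty,\qquad k_*=\lfloor\sqrt y\rfloor+2.\tag{1.4}$$

Jiang's condition $E|\xi|^4<\infty$ is (1.4) with $k_*$ replaced by $1$. Condition (1.4) also differs from the condition for convergence in probability. If $P(|\xi|>t)\sim t^{-\alpha_{k_*}}(\log t)^{-b}$, then Li et al. (2026) give convergence in probability for every $b>0$, whereas almost sure convergence holds exactly when $b>1/k_*$.

For regularly varying tails the rate (1.3) can be evaluated.

**Corollary 1.1.** *Suppose $P(|\xi|>t)$ is regularly varying with index $-\alpha$, where $0\le\alpha\le2$. Define $b_n$ by $nE\min(|\xi|^2/b_n^2,1)=1$, and put $q_n=nP(|\xi|>b_n)$. Then*
$$\lambda_{\max}(n)\sim\frac{\log n}{\log\log n+\log(1/q_n)}\quad a.s.$$
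*If $\alpha<2$, then $\lambda_{\max}(n)\sim\log n/\log\log n$ a.s.*

Thus the universal bound in Theorem 1.2 is attained. If $P(|\xi|>t)\sim t^{-2}(\log t)^{-b}$, the rate is $\log n/\{(1+\max(b,1))\log\log n\}$.

**Remark 1.** The proof of Theorem 1.1 uses no relation between different values of $n$. The theorem therefore remains true when the law of $\xi$ depends on $n$, provided that $nP(x_{11}\ne x_{21})>1$ for large $n$ and constant columns are treated as above. We do not study the smallest eigenvalue, the uncentered matrix, or fluctuations.

Jiang's comparison with the sample covariance matrix is not available here. We use instead the non-backtracking method, developed for independent entries by Benaych-Georges, Bordenave and Knowles (2020) and Dumitriu and Zhu (2024). We adapt it to exchangeable columns, and we give a large weight to the few atypical rows and columns. The main estimate, Lemma 2.8, says that the sharp bound on the non-backtracking spectral radius survives this reweighting. A positive weight then gives the upper bound in Theorem 1.1, and a negative weight gives the lower bound. Section 2 contains the details.

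## 2 Proofs

We always take $n$ large. The positive constants $C$ and $c$ may change from line to line. They may depend on $y$ and on parameters fixed in the argument at hand, but not on $n$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(n^{-2})$; it then holds a.s. for all large $n$. We write $A\preceq A'$ if $A'-A$ is non-negative definite.

The inequalities of Bennett, Bernstein, Chernoff, McDiarmid and Hanson–Wright are used freely. Chernoff bounds also hold for sampling without replacement (Hoeffding, 1963, Theorem 4). Note that the columns of $Y$ are i.i.d., and that each is an exchangeable unit vector with sum zero.

Regard the $n$ rows and $p$ columns as the vertices of a complete bipartite graph. The *graph of* an $n\times p$ matrix $Z$ consists of the edges $(i,j)$ with $Z_{ij}\neq0$. Put
$$\widehat Z=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.$$
Given $H=\widehat Z$ and non-zero real weights $\theta_v$, define a matrix $B$ on the directed edges of the complete bipartite graph by
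$$B_{(v'',v),(v,v')}=\theta_vH_{vv'}I\{v'\ne v''\},$$
all other entries being zero. Let $\rho(B)$ be its spectral radius. With $r_{vv'}=1-u^2\theta_v\theta_{v'}|H_{vv'}|^2$, define the Hermitian matrix $Q(u)$ by
$$Q(u)_{vv'}=-\frac{uH_{vv'}}{r_{vv'}}\quad(v\ne v'),\qquad Q(u)_{vv}=\frac1{\theta_v}+u^2\sum_{v'}\frac{\theta_{v'}|H_{vv'}|^2}{r_{vv'}}.$$
The first lemma is a form of the weighted Ihara–Bass formula; see Watanabe and Fukumizu (2009) and Lemma 4.1 of Benaych-Georges et al. (2020).

**Lemma 2.1.** *Suppose $u>0$, $u\rho(B)<1$, and all $r_{vv'}$ are positive. Then $Q(u)$ is invertible, and its number of negative eigenvalues equals the number of negative $\theta_v$.*

*Proof.* Suppose $Q(u)x=0$, and put $f_{vv'}=(x_{v'}-u\theta_{v'}H_{v'v}x_v)/r_{vv'}$. Direct substitution gives
$$f_{v''v}+u\theta_vH_{vv''}f_{vv''}=x_v,\qquad u\theta_v\sum_{v'}H_{vv'}f_{vv'}=x_v .$$
Subtracting, we get $uBf=f$. Hence $f=0$, and so $x=0$. The same argument applies at every point of $[0,u]$. By continuity, $Q(u)$ has the inertia of $Q(0)=\operatorname{diag}(1/\theta_v)$. ∎

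We estimate $\rho(B)$ by moments. A *circuit* is a pair of non-backtracking walks of $\ell$ steps with a common start and a common end. We view it as a closed walk of length $2\ell$. The weight of a walk $v_0,\dots,v_\ell$ is $\prod_{r<\ell}\theta_{v_r}H_{v_rv_{r+1}}$. The weight of a circuit is the weight of its first walk times the conjugate of the weight of its second. Expanding the Hilbert–Schmidt norm of $B^\ell$ gives
$$E\rho(B)^{2\ell}\le(n+p)\sum_{\text{circuits}}|E(\text{weight})|.\tag{2.1}$$

Let $\Gamma$ be the graph traced by a circuit, let $N$ be its number of edges, and let $k_f$ be the number of times that the edge $f$ is traversed. Put
$$g=N+1-\#\{\text{vertices of }\Gamma\},\qquad h=\sum_f(k_f-2)_+ .$$
Both numbers lie in $[0,2\ell]$. The *branch vertices* are the start, the end, and the vertices of degree at least three. Every other vertex has degree two, and the circuit passes straight through it. The *shape* of a circuit is its class under relabeling of rows and of columns.

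**Lemma 2.2.** *Any $r$ vertices of $\Gamma$ have total degree at most $2r+2g$, and there are at most $2g+2$ branch vertices. The number of shapes with given $g$ and $h$ is at most $\ell^{C(g+1)}(2g+2)^h$.*

*Proof.* We have $\sum_v(\deg v-2)=2g-2$, and there are at most two leaves. Hence $\sum_v(\deg v-2)_+\le2g$, which proves the first two claims.

The branch vertices thus have total degree at most $6g+4$, and they are joined by at most $3g+2$ paths. Specifying the ends and lengths of these paths leaves at most $\ell^{C(g+1)}$ graphs. The circuit is then determined by its choice of edge at each departure from a branch vertex. There are at most $6g+4+h$ such departures, with at most $2g+2$ choices at each. ∎

**Lemma 2.3.** *Let $(z_1,\dots,z_m)$ be exchangeable, with $|\sum z_i|\le A$, $\sum|z_i|^2\le A$ and $\max|z_i|\le\beta$, where $\beta\le1\le A$. For $r\le d\le m$, let $f_r(z)$ be a monomial in $z,\bar z$ of degree $k_r\ge1$ with coefficient one. Then*
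$$\Big|E\prod_{r=1}^df_r(z_r)\Big|\le\frac{d!\,A^d\,\beta^{\sum_r(k_r-2)_+}}{m(m-1)\cdots(m-d+1)} .$$

*Proof.* By inclusion and exclusion,
$$\sum_{i_1,\dots,i_d\text{ distinct}}\prod_rf_r(z_{i_r})=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_i\prod_{r\in\gamma}f_r(z_i),$$
where $\pi$ runs over the permutations of $\{1,\dots,d\}$. A cycle of total degree $k$ contributes at most $A\beta^{(k-2)_+}$ in modulus. Now take expectations. ∎

The next two lemmas will settle the case of large $\mu_n$. The first is in the spirit of Seginer (2000), with leading constant one.

**Lemma 2.4.** *Let the $n\times p$ matrix $Z$ have independent columns, each exchangeable with sum zero and norm at most one. Let $D$ be the diagonal part of $ZZ^*$. Then w.h.p.*
$$ZZ^*\preceq D+C\sqrt{1+\|D\|}\,I,$$
*where $C$ depends only on $y$. In particular, w.h.p.*
$$\Delta_n\le\lambda_{\max}(n)\le\Delta_n+C\sqrt{\Delta_n}.\tag{2.2}$$

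*Proof.* Take $H=\widehat Z$, $\theta_v\equiv1$ and $\ell=\lceil\log n\rceil$. By Lemmas 2.2 and 2.3, the expected weight of a circuit is at most $\{(4g+4)/n\}^N$ in modulus. Each shape has at most $(Cn)^{N+1-g}$ labelings. Since $(g+1)^{4\ell}\le C^\ell n^{g/2}$, (2.1) gives
$$E\rho(B)^{2\ell}\le C^\ell\sum_{g,h\le2\ell}\ell^{C(g+1)}(g+1)^{4\ell}n^{-g}\le C^\ell .$$
Thus $\rho(B)\le C$ w.h.p.

Take $u^2=c/\sqrt{1+\|D\|}$ with $c$ small. Then $Q(u)\succeq0$ by Lemma 2.1. Its diagonal blocks are at most $I+u^2(1+2u^2)D$ and $(1+2u^2)I$. Its off-diagonal block is $-u(Z+F)$, where $|F_{ij}|\le2u^2|Z_{ij}|^2$. Taking a Schur complement,
$$(Z+F)(Z+F)^*\preceq(1+2u^2)\{u^{-2}I+(1+2u^2)D\}\preceq D+C\sqrt{1+\|D\|}\,I .$$
Bounding the row and column sums of $F$ gives $\|F\|\le2u^2\|D\|^{1/2}\le1$, and the first claim follows. For (2.2), note that $\Delta_n\ge p/n$ and that $\Delta_n$ is a diagonal entry of $YY^*$. ∎

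**Lemma 2.5.** *W.h.p. $\Delta_n\le4\mu_n$. For each $\epsilon\in(0,1/10)$ there is $\Lambda=\Lambda(\epsilon,y)$ such that w.h.p. $\Delta_n\ge(1-5\epsilon)\mu_n$ whenever $\mu_n\ge\Lambda$.*

*Proof.* Write $\mu=\mu_n$. If $t$ attains the minimum in (1.3), then $t\mu\ge\log n$ and $E\exp(t\sum_jw_{1j})\le e^{t\mu}/n$. Hence $P(\sum_jw_{1j}>4\mu)\le n^{-4}$, which proves the first claim.

For the second, put $t=(1+\epsilon)\mu^{-1}\log n$ and $G(x)=pP(w\ge x)$. By (1.3),
$$\int_0^1e^{tx}G(x)\,dx\ge\mu-\frac{\log n}t\ge\frac{\epsilon\mu}2,\qquad\text{while}\qquad\int_0^1G(x)\,dx=\frac pn .$$
Choose $A\ge3/\epsilon$ with $\int_A^\infty e^{-\epsilon v}v^{-1}dv<\epsilon/4$. If $\mu$ is so large that $e^Ap/n<\epsilon\mu/4$, there must be an $x\in[A/t,1]$ with
$$G(x)\ge\frac{\mu q}x,\qquad q:=e^{-(1+\epsilon)tx}.$$
For large $\mu$ we have $q\ge n^{-1/4}$. Put $k=\lfloor(1-4\epsilon)\mu/x\rfloor$.

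Let $c_j=\#\{i:w_{ij}\ge x\}$, so that $c_j\le1/x\le\log n$. Since $E\sum_jc_j=nG(x)$, w.h.p. $\sum_jc_j/n\ge kq/2$. Condition on such values of the $c_j$. We can form $k$ disjoint groups of columns, each with $\sum c_j/n\ge q/4$. For a given row $i$, each group contains a column with $w_{ij}\ge x$ with probability at least $q/8$. So the row has $k$ such entries with probability at least
$$(q/8)^k\ge e^{-(1+2\epsilon)txk}\ge n^{-1+\epsilon}.$$
The sets $\{i:w_{ij}\ge x\}$ are independent uniform subsets of given sizes. Their indicators are therefore negatively associated (Joag-Dev and Proschan, 1983). Hence the probability that no row has $k$ such entries is at most $\exp(-n^\epsilon)$. Finally, $kx\ge(1-5\epsilon)\mu$ for large $\mu$. ∎

We now prepare for the case $\mu_n\le\Lambda$, where $\Lambda$ is any constant. The minimizer in (1.3) is then at least $t_0:=\Lambda^{-1}\log n$. Since $(e^{tw}-1)/t$ increases in $t$,
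$$pE(e^{t_0w}-1)\le\log n .\tag{2.3}$$
Consequently
$$nEw^2\le C/\log n,\qquad P(S_1\ne0)\le\exp\{-c(\log n)^{3/4}\}.\tag{2.4}$$

The next lemma is the only step towards Theorem 1.1 that uses independence within a column of the data.

**Lemma 2.6.** *For $a\in\mathbb C$ and $b>0$, which may depend on $n$, put*
$$z_i=(x_{i1}-a)/b,\qquad\zeta_i=|z_i|^2\wedge1,\qquad\zeta_i'=|z_{2i}-z_{2i-1}|^2\wedge1 .$$
*Suppose $nE\zeta_1\le1$ and $nE\zeta_1'\ge c_0$ for a constant $c_0>0$.*

*(i) For each $\epsilon>0$ there is $A$ such that $P(w\ge1-\epsilon)\ge P(|z_1|>A)/10$.*

*(ii) $Ew^2\le CE\zeta_1^2$.*

*(iii) If $\mu_n\le\Lambda$, then for each fixed $\eta>0$ we have $nP(|z_1|>\eta)\le n^{-c}$ and $P(\|S_1\|>\eta)\le n^{-c}$.*

Such $a$ and $b$ always exist. Indeed, since $nP(x_{11}\ne x_{21})>1$, we can choose $b$ with $nE\zeta_1'=1$. Fubini's theorem then provides $a$.

*Proof.* Let $\nu=\sum_i|z_i-\bar z|^2$. The event $\sum_{i\ge2}|z_i|^2\le4$ is independent of $z_1$, and has probability at least $(1-1/n)^{n-1}-1/4\ge1/10$. On this event,
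$$|z_1-\bar z|\ge(1-1/n)|z_1|-2/\sqrt n,\qquad\nu\le|z_1|^2+4.\tag{2.5}$$
This proves (i).

Next, $\nu\ge\frac12\sum_{i\le n/2}\zeta_i'$ and $\zeta_1'\le2(\zeta_1+\zeta_2)$. The Chernoff bound with $e^{-x}\le1-x+x^2/2$ gives
$$P(\nu<c_0/8)\le\exp\{-c/(nE\zeta_1^2)\}\le CnE\zeta_1^2.\tag{2.6}$$
Also $P(\max|z_i|>1)\le nE\zeta_1^2$. Outside these two events, $\sum_iw_{i1}^2\le C\sum_i|z_i-\bar z|^4\le C\sum_i\zeta_i^2$. Since always $\sum_iw_{i1}^2\le1$, (ii) follows.

For (iii), note that (2.5) implies $w\ge\zeta_1/20$ when $|z_1|\ge5/\sqrt n$. With $t_1=t_0/20$, (2.3) therefore yields
$$nE(e^{t_1\zeta_1}-1)\le C\log n.$$
This proves the first claim and shows that $nE\zeta_1^2\le C/\log n$. By (2.6) and Markov's inequality, outside an event of probability $n^{-c}$ we have
$$\nu\ge c_0/8,\qquad\max|z_i|\le1,\qquad|\bar z|^2\le n^{-1}\sum\zeta_i\le n^{-1/2}.$$
In that case $\|S_1\|^2\le C\sum_i\zeta_iI\{\zeta_i>c\tau\}$. Since $e^{x/2}-1\le e^{-x/2}(e^x-1)$ for $x\geq0$,
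$$nE(e^{t_1\zeta_1/2}-1)I\{\zeta_1>c\tau\}\le Ce^{-ct_1\tau/2}\log n\to0.$$
The Chernoff bound with parameter $t_1/2$ completes the proof. ∎

For the next two lemmas, assume $\mu_n\le\Lambda$ and fix $\eta\in(0,1)$. Let $J=\{j:S_j\ne0\}$. Given $Y$, let $\sigma_j$ be independent uniform signs for $j\notin J$, and let $\sigma_j=0$ for $j\in J$. Define
$$L=Y-S+n^{-1}\mathbf 1\sigma^T,\qquad H=\widehat L .$$
The last term of $L$ cancels, to leading order, the correlation caused by centering. We have $|L_{ij}|\le\beta:=2\sqrt\tau$, and
$$\begin{aligned}&\textstyle\sum_iL_{ij}=\sigma_j,&&\|L_j\|^2=1+1/n&&(j\notin J),\\&\textstyle|\sum_iL_{ij}|\le\tau^{-1/2},&&\|L_j\|^2=1-\|S_j\|^2&&(j\in J).\end{aligned}\tag{2.7}$$
Given $S$, the columns $L_j$ are independent. Each vanishes on the support of $S_j$ and is exchangeable off that support.

Call $L_{ij}$ *visible* if $|L_{ij}|>1/\log n$. A column has at most $2\log^2n$ visible entries. So, given $S$, any $d$ specified entries of a column are all visible with probability at most $(4\log^2n/n)^d$. Put
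$$a_{ij}=|L_{ij}|^2I\{L_{ij}\text{ is visible}\},\qquad m_i=\sum_ja_{ij},\qquad\bar m=Em_1 .$$
Let $V_0$ consist of the rows and columns of $S$ with norm greater than $\eta$, together with their neighbors in the graph of $S$. Let $V_1$ be the set of rows with $|m_i-\bar m|>\eta$. Put $V=V_0\cup V_1$, and let $\Pi$ be the coordinate projection onto $V$. Finally, put $\omega=\exp(-\sqrt{\log n})$.

**Lemma 2.7.** *W.h.p. the following hold.*

*(a) $|V_0\cup J|\le\omega n$.*

*(b) $|\delta_i-y|\le2\eta$ for every row $i\notin V$.*

*(c) $\sum_{v'\in V}|H_{vv'}|^2\le\sqrt\tau$ for every vertex $v$.*

*(d) $\|\widehat S-\Pi\widehat S\Pi\|\le6\eta$.*

*Proof.* (a) A given column of $S$ has norm greater than $\eta$ with probability at most $n^{-c}$, by Lemma 2.6. The same holds for a row, by the Chernoff bound and
$$pE(e^{t_0w/2}-1)I\{w>\tau\}\le e^{-t_0\tau/2}\log n\to0 .$$
Next, $a_{ij}\le2w_{ij}$. For $|t|=\alpha t_0/2$ with $0<\alpha\le1$, it follows that $e^{ta_{ij}}-1-ta_{ij}\le\alpha^2(e^{t_0w_{ij}}-1)$. By (2.3), with $\alpha$ small,
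$$P(|m_i-\bar m|>\eta/4)\le2n^{\alpha^2-\alpha\eta/(8\Lambda)}\le n^{-c}.$$
Changing one column changes the number of vertices of each of these three kinds by $O(\log^2n)$, so McDiarmid's inequality applies. Also, w.h.p. all degrees in the graph of $S$ are at most $(1+4\Lambda)/\tau$, by Lemma 2.5. Hence w.h.p.
$$|V_0|+\#\{i:|m_i-\bar m|>\eta/4\}\le n^{1-c}.\tag{2.8}$$
By (2.4), w.h.p. $|J|\le\omega n/2$. This proves (a).

(b) By Bernstein's inequality, w.h.p. the sum of $|L_{ij}|^2$ over the invisible entries of each row is within $\tau$ of its mean. Moreover $E\sum_j|L_{ij}|^2\to y$, by (2.4) and (2.7). The norm of row $i$ of $L$ differs from $\sqrt{\delta_i}$ by at most $\sqrt p/n$. These facts give (b).

(c) For a row $i$, condition on $S$ with $|V_0|\le n^{1-c}$. The sum in (c) has independent terms in $[0,\beta^2]$ and mean $O(n^{-c})$. It exceeds $\sqrt\tau$ with probability at most $(Cn^{-c}/\sqrt\tau)^{\sqrt\tau/\beta^2}\le n^{-4}$.

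For a column $j$, condition on $S$, on the other columns of $L$, and on the multiset of entries of $L_j$. This determines the set of rows that lie in $V_0$ or satisfy $|m_i-a_{ij}-\bar m|>\eta/2$. That set contains all rows of $V$, and under (2.8) it has at most $n^{1-c}$ elements. The same Chernoff bound applies, now for sampling without replacement.

(d) Any $r$ specified edges lie in the graph of $S$ with probability at most $(\tau n)^{-r}$. So the probability that some $k\le n/\log n$ vertices span $4k$ or more edges is at most
$$\sum_{4\le k\le n/\log n}\binom{n+p}k\binom{k^2}{4k}(\tau n)^{-4k}\le\sum_{4\le k\le n/\log n}\Big(\frac{Ck^3\log n}{n^3}\Big)^k=O(n^{-2}).$$
By (a), fewer than $n/\log n$ vertices are non-isolated. Thus w.h.p. every subgraph has a vertex of degree at most $7$, and the edges can be oriented with all out-degrees at most $7$.

An edge that is not contained in $V$ joins a row and a column of $S$ whose norms are both at most $\eta$. Therefore $\widehat S-\Pi\widehat S\Pi=F+F^*$, where $F$ has at most $7$ non-zero entries in each row and has columns of norm at most $\eta$. By the Cauchy–Schwarz inequality, $\|F\|\le\sqrt7\,\eta$. ∎

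**Lemma 2.8.** *Fix a real $\theta\ne0$ and $\rho_0>y^{1/4}$. Let $\theta_v=\theta$ for $v\in V$, and $\theta_v=1$ otherwise. Then w.h.p. $\rho(B)<\rho_0$.*

*Proof.* We work conditionally on $S$ and assume Lemma 2.7(a). Let $\ell=\lceil A\log n\rceil$ with $A$ fixed, and put $t=\tau^{-1/2}=(\log n)^{1/8}$.

*Step 1: expanding the vertex weights.* The weight of a circuit has the form $\prod_v\theta_v^{\nu_v}\prod_jX_j$. Here $X_j$ is a monomial in the entries of $L_j$ and their conjugates, and $\nu_v\le\sum_{f\ni v}k_f$. For each row $i\notin V_0$ of $\Gamma$, write
$$\theta_i^{\nu_i}=1+(\theta^{\nu_i}-1)I\{i\in V_1\}.$$
Multiplying out gives a sum over sets $W$ of such rows. Let $W_0$ be the set of vertices of $\Gamma$ in $V_0\cup J$, and put $r=g+1+|W|+|W_0|$. By Lemma 2.2, the expectation of the term indexed by $W$ is at most
$$C^{r+h}\Big|E\Big(I\{W\subset V_1\}\prod_jX_j\Big)\Big|\tag{2.9}$$
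in modulus.

Consider a column of $\Gamma$ that is not a branch vertex, is not in $W_0$, and is not adjacent in $\Gamma$ to $W$. Its two edges have the same multiplicity. We say it has *type 1* if this multiplicity is one, and *type 2* otherwise. All remaining columns of $\Gamma$ have *type 3*. By Lemma 2.2, the columns of type 3 have total degree at most $Cr$.

Define a $\sigma$-field $\mathcal G_j$ for each column as follows. For type 1, it is generated by $\sigma_j$ and $(L_{ij})_{i\in W}$. For type 3, it is generated by the positions and values of the visible entries of $L_j$. For every other column, it is generated by $L_j$.

The event $\{W\subset V_1\}$ is measurable with respect to these $\sigma$-fields. By independence, we may replace each $X_j$ in (2.9) by $E(X_j|\mathcal G_j)$. We then take absolute values and use
$$I\{i\in V_1\}\le\sum_{\chi=\pm1}e^{t\chi(m_i-\bar m)-t\eta}.$$
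Put $U_j=\sum_{i\in W}a_{ij}\le2$. The absolute value in (2.9) is at most
$$\Big(\sum_{\chi\in\{\pm1\}^W}e^{-t\sum_{i\in W}(\chi_i\bar m+\eta)}\prod_{j\notin\Gamma}Ee^{t\sum_{i\in W}\chi_ia_{ij}}\Big)\prod_{j\in\Gamma}\Phi_j,\tag{2.10}$$
where $\Phi_j=E\big(|E(X_j|\mathcal G_j)|\,e^{tU_j}\big)$.

*Step 2: the columns outside $\Gamma$.* Put $Z_j=\sum_{i\in W}\chi_ia_{ij}$. If column $j$ has at most one visible entry in $W$, then $|tZ_j|\le t\beta^2\le1$ and
$$e^{tZ_j}\le1+tZ_j+t^2\beta^2U_j=1+tZ_j+4U_j.$$
The contrary event has probability at most $|W|^2(4\log^2n/n)^2$, and $e^{2t}=n^{o(1)}$. Hence $Ee^{tZ_j}\le\exp(tEZ_j+C|W|/n)$.

The conditional means $Ea_{ij}$ are at most $2/n$, and for $j\notin J$ they all equal the mean of $a_{11}$ given $S_1=0$. By (2.4) and $|J|\le\omega n$, we get $\sum_{j\notin\Gamma}Ea_{ij}=\bar m+o(1)$ uniformly. So the first factor in (2.10) is at most $e^{-\eta t|W|/2}$.

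*Step 3: the columns of $\Gamma$.* For type 1, $X_j=L_{ij}\overline{L_{i'j}}$ with distinct $i,i'\notin W$. By exchangeability and (2.7),
$$E(X_j|\mathcal G_j)=\frac{|\sigma_j-\sum_{i\in W}L_{ij}|^2-1-n^{-1}+\sum_{i\in W}|L_{ij}|^2}{(n-|W|)(n-|W|-1)} .$$
Since $E|L_{ij}|^2\le2/n$, the numerator has expected modulus at most $n^{-1/2+o(1)}$. Thus $\Phi_j\le n^{-7/3}$.

For the other types, put $h_j=\sum_{f\ni j}(k_f-2)_+$. Let $U_j'$ be the part of $U_j$ that comes from rows not adjacent to $j$ in $\Gamma$. Given the entries of $L_j$ on the edges of $\Gamma$, the expectation of $e^{tU_j'}$ is at most $1+4te^{2t}|W|/n\le1+n^{-1/2}$. For type 2 we have $U_j=U_j'$, and (2.7) gives
$$\Phi_j\le\beta^{h_j}\frac{(1+1/n)^2}{n(n-1)}(1+n^{-1/2})\le\beta^{h_j}n^{-2}(1+2n^{-1/2}).$$

Now let $j$ have type 3 and degree $d\le2\ell$. We may assume that its edges avoid the support of $S_j$, since otherwise $X_j=0$. Given $\mathcal G_j$, the invisible entries off that support are exchangeable, and their sum is at most $3\log n$ in modulus. By Lemma 2.3,
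$$|E(X_j|\mathcal G_j)|\le\beta^{h_j}\prod_{i\text{ adjacent to }j}\Big(I\{L_{ij}\text{ is visible}\}+\frac{\log^3n}n\Big).$$
Since $t(U_j-U_j')\le d$, we obtain $\Phi_j\le\beta^{h_j}(\log^4n/n)^d$.

Let $N_1$ be the number of columns of type 1. We have shown that (2.9) is at most
$$n^{-N-N_1/3}(\log n)^{Cr}(C\beta)^he^{-\eta t|W|/2}.\tag{2.11}$$

*Step 4: summation.* Fix a shape with $N_c$ columns, and fix the positions of $W$ and $W_0$ in it. There are at most $n^{N+1-g}(p/n)^{N_c}(C\omega)^{|W_0|}$ labelings. Since $\sum_j\sum_{f\ni j}k_f=2\ell$, inspection of the three types gives $|4N_c-2\ell|\le2N_1+h+Cr$. Hence $(p/n)^{N_c}\le(p/n)^{\ell/2}C^{N_1+h+r}$.

Multiply by (2.11) and sum over the positions of $W$ and $W_0$. This sum produces the factor
$$\{1+(\log n)^C(\omega+e^{-\eta t/2})\}^{2\ell}=1+o(1).$$
By (2.1) and Lemma 2.2,
$$E\rho(B)^{2\ell}\le Cn^2(p/n)^{\ell/2}\sum_{g,h\le2\ell}n^{-g}(\log n)^{C(g+1)}\{C\beta(g+1)\}^h .$$
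If $C\beta(g+1)\le1$, the last factor is at most one. Otherwise $g$ exceeds a quantity tending to infinity, and that factor is at most $(g+1)^{2\ell}\le n^{g/2}$. So $E\rho(B)^{2\ell}\le n^3(p/n)^{\ell/2}$. Markov's inequality with $A$ large proves the lemma. ∎

**Proof of Theorem 1.1.** We treat large and bounded $\mu_n$ separately.

(a) *Large $\mu_n$.* Here the constants depend only on $y$. We claim that w.h.p.
$$\Delta_n\le\psi(\kappa_n)\le\Delta_n+C\mu_n^{3/4}.\tag{2.12}$$
The first inequality holds because $M_n(s)_{ii}\ge\sum_jw_{ij}/\psi(s)$.

For the second, put $S^\circ=S-n^{-1}\mathbf 1\mathbf 1^TS$ and $a=\|S-S^\circ\|$. Then $a^2\le|J|/(\tau n)$, where $J=\{j:S_j\neq0\}$. If $P(S_1\ne0)\le\tau$, then w.h.p. $a^2\le C$. Otherwise $nP(w>\tau)>\tau$, and so
$$\mu_n\ge\min_{t>0}\frac{\log n+(p/n)\tau(e^{t\tau}-1)}t\ge\sqrt{\log n}=\tau^{-2}.$$
Since $\mu_n\ge p/n$, in both cases $a^2\le C\sqrt{\mu_n}$ w.h.p.

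Lemma 2.4 applies to $S^\circ$, whose row norms differ from those of $S$ by at most $a/\sqrt n\le1$. Therefore w.h.p.
$$\|\operatorname{diag}(\delta_i)+SS^*\|\le\Delta_n+C(1+a)\sqrt{\Delta_n}+a^2\le\Delta_n+C\mu_n^{3/4}.$$
Now $sM_n(s)\preceq\operatorname{diag}(\delta_i)+SS^*$ and $\psi(s)\le s+C$, which proves (2.12). By (2.2), (2.12) and Lemma 2.5, for every large $\Lambda$, w.h.p.
$$|\lambda_{\max}(n)/\psi(\kappa_n)-1|\le C\Lambda^{-1/4}\quad\text{if }\mu_n>\Lambda.\tag{2.13}$$

(b) *Bounded $\mu_n$.* Fix $\Lambda$, and restrict attention to those $n$ with $\mu_n\le\Lambda$. In view of (2.13), it suffices to prove that $\lambda_{\max}(n)-\psi(\kappa_n)\to0$ a.s. along these $n$. By (2.2) and Lemma 2.5, $\lambda_{\max}(n)$ is a.s. bounded.

We first identify the limiting spectral distribution. We use the following case of Theorem 1.1 of Bai and Zhou (2008). Suppose that $nEY_1Y_1^*$ has bounded norm and its spectral distribution tends to the point mass at one. Suppose also that $\operatorname{Var}(Y_1^*AY_1)\to0$ for every sequence of deterministic matrices with $\|A\|\le1$. Then the spectral distribution of $Y^*Y$ converges a.s. to the Marčenko–Pastur law $F_y$ with ratio $y$.

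Here $EY_1Y_1^*=(I-\mathbf 1\mathbf 1^T/n)/(n-1)$. The diagonal part of $Y_1^*AY_1$ has variance at most $2nEw^2$, by exchangeability and $\sum_iw_{i1}=1$. This tends to zero by (2.4). In the second moment of the off-diagonal part, a term with $d\in\{2,3,4\}$ distinct indices carries a moment of size $O(n^{-d})$, by Lemma 2.3. The coefficients of these terms have total modulus $O(n^{d-1})$. So the variance condition holds. In particular,
$$\liminf\lambda_{\max}(n)\ge\psi(\sqrt y)\quad a.s.\tag{2.14}$$

Put $\widetilde Y=L+S$, so that $\widetilde Y^*\widetilde Y=R_n+n^{-1}\sigma\sigma^T$. Fix $\epsilon>0$ and let $z=\max\{\lambda_{\max}(n),\psi(\sqrt y)\}+\epsilon$. By the Hanson–Wright inequality, applied conditionally on $Y$, almost surely
$$\frac1n\sigma^T(z-R_n)^{-1}\sigma\le\frac1n\operatorname{tr}(z-R_n)^{-1}+o(1)\le y\int\frac{dF_y(x)}{\psi(\sqrt y)-x}+o(1)=\frac{\sqrt y}{1+\sqrt y}+o(1).$$
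This is eventually less than one, which means $\|\widetilde Y\|^2\le z$. Together with (2.14), this shows
$$\|\widetilde Y\|^2-\lambda_{\max}(n)\to0\quad a.s.\tag{2.15}$$

Fix $s>\sqrt y$ and put $u=s^{-1/2}$. Let $D$ be the diagonal matrix with entry $\delta_i$ at row $i$ and $1-\|S_j\|^2$ at column $j$. Let $D_0$ be the diagonal matrix with entry $y$ at rows and $1$ at columns. Define
$$T=I+u^2D_0-u(H+\widehat S),\qquad \Omega=u\widehat S+u^2(D-D_0).$$
The blocks of $T$ are $(1+y/s)I$, $(1+1/s)I$, $-u\widetilde Y$ and $-u\widetilde Y^*$. So its smallest eigenvalue $\lambda_T$ satisfies $\lambda_T\le1+\min(y,1)/s$ and
$$\|\widetilde Y\|^2=s(1+y/s-\lambda_T)(1+1/s-\lambda_T).\tag{2.16}$$
The right side is decreasing in $\lambda_T$ on this range, and equals $\psi(s)$ at $\lambda_T=0$. The Schur complement of the column block in $I-\Omega$ is $(1+y/s)\{I-M_n(s)\}$. Hence
$$\kappa_n\le s\iff\Omega\preceq I.\tag{2.17}$$

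Fix a small $\eta$. Let $Q_+$ and $Q_-$ be the matrix $Q(u)$ for the weights of Lemma 2.8 with $\theta=1/\eta$ and $\theta=-1/\eta$, respectively. Since $1/u>y^{1/4}$, Lemmas 2.1 and 2.8 show that w.h.p. $Q_+$ is positive definite and $Q_-$ has exactly $|V|$ negative eigenvalues.

Replacing each denominator $r_{vv'}$ by one changes $Q_\pm$ in norm by at most a constant times $\max_v\sum_{v'}|H_{vv'}|^3$, which is $o(1)$. By Lemma 2.7(c), w.h.p.
$$Q_\pm=I-\Pi\pm\eta\Pi-uH+u^2D+o(1)$$
in norm. By Lemma 2.7(b), (d) and the definition of $V_0$, we have $\|\Omega-\Pi\Omega\Pi\|\le C\eta$. It follows that
$$\|T-Q_\pm-\Pi(I-\Omega)\Pi\|\le C\eta,\tag{2.18}$$
where $C$ does not depend on $\eta$.

If $\kappa_n\le s$, then (2.17) and (2.18) with $Q_+$ give $\lambda_T\ge-C\eta$.

If $\kappa_n>s$, then $\Omega$ has an eigenvalue greater than one. So $\Pi\Omega\Pi$ has an eigenvector $\phi$ in the range of $\Pi$ with eigenvalue at least $1-C\eta$. The requirement $\Pi x\in\mathbb C\phi$ consists of $|V|-1$ linear conditions. Hence some unit vector $x$ in the negative subspace of $Q_-$ satisfies it. For this $x$ we have $x^*Q_-x<0$ and $x^*\Pi(I-\Omega)\Pi x\le C\eta$. By (2.18), $\lambda_T\le C\eta$.

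Let $\eta\downarrow0$ along a sequence, and use (2.15) and (2.16). Almost surely, for every rational $s>\sqrt y$,
$$\lambda_{\max}(n)\le\psi(s)+o(1)\ \text{ if }\kappa_n\le s,\qquad\lambda_{\max}(n)\ge\psi(s)-o(1)\ \text{ if }\kappa_n>s .$$
The second statement shows that $\kappa_n$ is bounded. Both statements, (2.14) and the continuity of $\psi$ now give $\lambda_{\max}(n)-\psi(\kappa_n)\to0$. ∎

**Proof of Theorem 1.2.** Taking $t=\log\log n-\log\log\log n$ in (1.3), and using $e^{tw}-1\le we^t$, we get $\mu_n\le(1+o(1))\log n/\log\log n$. By (2.2) and Lemma 2.5, it remains to show that for each $\epsilon\in(0,1)$, almost surely
$$\sqrt{\Delta_n}\le\sqrt{(1+\epsilon)(\mu_n+1)}+C\quad\text{for all large }n.\tag{2.19}$$

Let $\mathcal I\subset\{1,\dots,n\}$ have $m$ elements. Let $\bar x_j^{\mathcal I}$ and $Y^{\mathcal I}$ be the means and the standardized matrix computed from the rows in $\mathcal I$. We have
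$$\|x_j-\bar x_j\mathbf 1\|^2\ge\sum_{i\in\mathcal I}|x_{ij}-\bar x_j^{\mathcal I}|^2+m|\bar x_j^{\mathcal I}-\bar x_j|^2 .$$
So, unless column $j$ is constant on $\mathcal I$,
$$|Y_{ij}|\le|Y^{\mathcal I}_{ij}|+m^{-1/2}\qquad(i\in\mathcal I).\tag{2.20}$$

Divide the integers into the blocks $[(1+\epsilon/2)^r,(1+\epsilon/2)^{r+1})$. On the $r$th block, $\lceil\mu_n\rceil$ takes $O(r)$ values. For each value, let $m$ be the first index in the block at which it occurs. Let $p^*$ be the largest $p_n$ in the block, so that $p^*\le(1+\epsilon)p_m$ for large $r$.

Put $\mathcal I_i=\{1,\dots,m-1\}\cup\{\max(i,m)\}$. The Chernoff bound, at the minimizer defining $\mu_m$, gives
$$P\Big(\max_{i\le2m}\sum_{j\le p^*}|Y_{ij}^{\mathcal I_i}|^2>(1+\epsilon)\mu_m\Big)\le2m^{-\epsilon}.$$
These probabilities are summable over all the selected $m$. So are the probabilities that one of the columns involved is constant. Each $n$ has a selected $m\le n$ in its block with $\mu_m\le\mu_n+1$. Thus (2.20) gives (2.19). ∎

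**Proof of Theorem 1.3.** By monotonicity, for any $A>0$ the series defining $K$ converges for the exponent $k$ if and only if
$$\sum_{m=2,4,8,\dots}m\{mP(|\xi|^2>Am)\}^k<\infty.\tag{2.21}$$
So $K$ is invariant under shifting and scaling of $\xi$. Also, $K<\infty$ if and only if $\xi$ has a finite moment of some order greater than two. Theorem 1.1 gives $\liminf\lambda_{\max}(n)\ge(1+\sqrt y)^2$ a.s. It is therefore enough to compute the upper limit.

(a) *The case $K=\infty$.* By Theorem 1.2, it suffices to show that $\mu_n$ is unbounded. Suppose it is bounded. Put $Z=|x_{11}-x_{21}|$, and choose $b_n$ with $nE(Z^2/b_n^2\wedge1)=1$. The sequence $b_n$ increases, and Lemma 2.6(iii) gives $P(Z>b_n)\le n^{-1-c}$. For $v_n=b_n^2/n=E(Z^2\wedge b_n^2)$, we get
$$v_{n+1}-v_n\le\{(n+1)v_{n+1}-nv_n\}\,n^{-1-c}.$$
Hence $v_{n+1}\le(1+2n^{-1-c})v_n$ for large $n$, and $v_n$ is bounded. It follows that $P(Z^2>Cn)\le n^{-1-c}$. So $Z$, and hence $\xi$, has a finite moment of order greater than two. This contradicts $K=\infty$.

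(b) *The case $K<\infty$.* We may assume $E\xi=0$, $E|\xi|^2=1$ and $E|\xi|^{2+2\delta}<\infty$, with $0<\delta\le1$. Lemma 2.6 applies with $a=0$ and $b=\sqrt n$, and gives $nEw^2\le Cn^{-\delta}$. Thus $E\delta_i\to y$, and Bennett's inequality gives
$$P(|\delta_i-E\delta_i|>\epsilon)\le2\exp\Big\{-\frac\epsilon{2\tau}\log(1+c\epsilon\tau n^\delta)\Big\}.$$
So $\max_i|\delta_i-y|\to0$ a.s. For fixed $s\ge\sqrt y$, it follows that
$$\|M_n(s)\|=\frac{y+s\|G_n\|}{s+y}+o(1),\qquad G_n=\sum_j\frac{S_jS_j^*}{s+\|S_j\|^2}.$$
We shall prove that almost surely
$$\limsup\|G_n\|\le\frac K{s+1},\quad\text{with equality if }K\ge2.\tag{2.22}$$
This yields $\limsup\kappa_n=\max(\sqrt y,K-1)$, and Theorem 1.1 then finishes the proof.

*Upper bound in (2.22).* Apply the Chernoff bound to the variables $I\{|x_{ij}|\le2\}$ and $|x_{2i,j}-x_{2i-1,j}|^2\wedge1$. W.h.p. every column has at least $n/2$ entries of modulus at most $2$, and satisfies $\|x_j-\bar x_j\mathbf 1\|^2\ge cn$. Then $|\bar x_j|\le Cn^{-1/2}\|x_j-\bar x_j\mathbf 1\|$, and so
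$$w_{ij}>\tau\implies|x_{ij}|^2\ge cnw_{ij}.$$

Fix a dyadic $m$, and consider all entries used for $m\le n\le2m$. The graph of those with $|x_{ij}|^2>x$ contains a connected subgraph with $k$ edges with probability at most $C_km\{mP(|\xi|^2>x)\}^k$. We use this twice. First take $x=c\tau_{2m}m$ and a fixed $k=k_0>2/\delta$. Then take $x=c\epsilon m$ and $k=K+1$, and use (2.21). Both bounds are summable over dyadic $m$.

Almost surely, for large $n$, every component of the graph of $S$ therefore has fewer than $k_0$ edges. Likewise, every component formed by the entries with $w_{ij}>\epsilon$ has at most $K$ edges.

The matrix $G_n$ is block diagonal along the components of $S$, and $v\mapsto vv^*/(s+\|v\|^2)$ is Lipschitz. So deleting from $S$ the entries with $w_{ij}\le\epsilon$ changes $G_n$ by at most $Ck_0\sqrt\epsilon$ in norm. After the deletion, each block is a sum of at most $K$ matrices of norm at most $1/(s+1)$. Letting $\epsilon\downarrow0$ gives the upper bound.

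*Lower bound in (2.22).* Let $K\ge2$ and $\epsilon<1/2$. For large dyadic $n=m$, consider only the columns $p_{m/2}<j\le p_m$. There are at least $cm$ of them, and different values of $m$ use different columns.

A column has at most one entry with $w_{ij}\ge1-\epsilon$, and its row is uniformly distributed. By Lemma 2.6(i), such an entry exists with probability $\pi_m\ge mP(|\xi|^2>A^2m)/10$. Let $Z_m$ be the number of rows that receive at least $K$ such entries. Then $EZ_m\ge cm\pi_m^K$. Multinomial counts are negatively associated, so $EZ_m^2\le EZ_m+(EZ_m)^2$. Hence
$$P(Z_m>0)\ge\frac{EZ_m}{1+EZ_m}.$$
These independent events have a divergent sum of probabilities, because (2.21) fails for $k=K$. So almost surely, for infinitely many $n$, some diagonal entry of $G_n$ is at least $K(1-\epsilon)/(s+1)$. This proves (2.22). ∎

**Proof of Corollary 1.1.** Put $t_n=\log(q_n^{-1}\log n)$. Since $q_n\le1$, we have $t_n\to\infty$. Note that
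$$q_n=\frac{b_n^2P(|\xi|>b_n)}{E(|\xi|^2\wedge b_n^2)}.$$
By Karamata's theorem, $q_n\to1-\alpha/2$ if $\alpha<2$. If $\alpha=2$, then $q_n$ is a slowly varying function of $b_n=n^{1/2+o(1)}$. In both cases $t_n=o(\log n)$. By Theorem 1.2, it suffices to prove $\mu_n\sim t_n^{-1}\log n$.

We have $P(|x_{11}-x_{21}|>x)\ge\frac12P(|\xi|>x+C)\ge cP(|\xi|>x)$. So Lemma 2.6 applies with $a=0$ and $b=b_n$. With Karamata's theorem, it gives
$$pEw^2\le Cq_n,\qquad pP(w\ge1-\epsilon)\ge c_\epsilon q_n .$$

For the upper bound, use $e^{tw}-1\le tw+w^2e^t$ and take $t=t_n-\log t_n$ in (1.3). This gives $\mu_n\le(1+o(1))t_n^{-1}\log n$.

For the lower bound, let $\epsilon<1/3$. If $t\le(1+3\epsilon)t_n$, the ratio in (1.3) is at least $\log n/\{(1+3\epsilon)t_n\}$. For larger $t$, the monotonicity of $(e^{tw}-1)/t$ shows that it is at least
$$\frac{c_\epsilon q_n(e^{(1+\epsilon)t_n}-1)}{(1+3\epsilon)t_n}\ge\frac{\log n}{t_n}.$$
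Letting $\epsilon\downarrow0$ completes the proof. ∎
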